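# Unbiased approximations of products of expectations with nearly minimal variance for every data set

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study unbiased estimation of a product of $n$ expectations from $N$ particles drawn from a common distribution. Lee, Tiberi and Zanella showed that $\mathcal O(n)$ particles suffice for a latent variable likelihood, on average over data generated by the model. We remove both the averaging and the model. For arbitrary square-integrable potentials, we determine up to universal constants how many particles an unbiased estimator needs. We construct a non-negative unbiased estimator whose second moment is always within a factor $1+\eta$ of the smallest possible. Once $N$ exceeds a universal multiple of the necessary number, its expected cost is $\mathcal O(nN+n^2/\eta)$. For fixed $\eta$, this is the cost of evaluating each potential at each particle. For independent observations, the necessary number of particles has order $n+n^2\Delta$, where $\Delta$ measures misspecification.

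## 1 Introduction

Fix a probability measure $\mu$ and non-negative potentials $G_1,\dots,G_n$ with $0<\mu(G_p)<\infty$, where $\mu(f):=\int f\,\mathrm d\mu$. We wish to estimate
$$\gamma:=\prod_{p=1}^n\mu(G_p)$$
from independent $\mu$-distributed particles $\zeta=(\zeta_1,\dots,\zeta_N)$. Pseudo-marginal algorithms (Andrieu & Roberts 2009) require the estimator to be non-negative and unbiased. Write $\bar G_p:=G_p/\mu(G_p)$, $h_p:=\bar G_p-1$ and $c_p:=\mu(h_p^2)$.

**Example 1.** Given a transition density $g$ and observations $Y_1,\dots,Y_n$, set $G_p:=g(\cdot,Y_p)$ and $\nu(y):=\int g(x,y)\mu(\mathrm dx)$. Then $\gamma=\prod_p\nu(Y_p)$ is the likelihood of a latent variable model.

Extending a method of Kuznetsov (1996), Lee et al. (2017) introduced an estimator $\gamma^N_{\rm recycle}$ that costs $\mathcal O(nN)$ operations. Their main result, Theorem 3 of that paper, is that in Example 1
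$$\mathsf E\,\mathbb E\big[(\gamma^N_{\rm recycle}/\gamma)^2\big]=\prod_{p=1}^n\Big(1+\frac{C}{N-p+1}\Big),\qquad C:=\mathsf E[c_1],\tag{1}$$
where $\mathsf E$ averages over independent observations with density $\nu$. Thus $\mathcal O(n)$ particles suffice on average.

In a pseudo-marginal chain the data are fixed while the model varies, and (1) does not describe that situation. Nor does it say whether another estimator could do better. The recycled estimator can have infinite variance even when every $c_p$ is finite (Lee et al. 2017, Theorem 2).

We give a result for each fixed sequence of potentials. When all $c_p$ are finite, define
$$\Sigma_{pq}:=\mu(h_ph_q),\qquad V:=\sum_{p,q}\Sigma_{pq},\qquad F:=\Big(\sum_{p,q}\Sigma_{pq}^2\Big)^{1/2}.$$
Theorem 2 shows that the number of particles needed for relative variance $\varepsilon^2\le1$ is, up to universal constants,
$$N_\varepsilon:=n+V/\varepsilon^2+F/\varepsilon .$$
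It also shows that one estimator, $\gamma^N_{\rm walk}$, attains this number at expected cost $\mathcal O(nN_\varepsilon+n^2/\varepsilon^2)$. The minimum variance estimator is classical, but it is a matrix permanent, which is hard to compute. Our main contribution is to come arbitrarily close to its second moment at the order of cost of the recycled estimator, assuming only second moments.

Section 2 constructs the estimator and Section 3 states the main theorem. Section 4 returns to latent variable models, and Section 5 gives examples. Related work and limitations are discussed in Section 6. The proofs are collected in the appendices.

## 2 Approximating the permanent by random walks

Write $[n]:=\{1,\dots,n\}$ and $(N)_r:=N!/(N-r)!$. For $N\ge n$, put $A_{pj}:=G_p(\zeta_j)$. The U-statistic for $\gamma$ is
$$\gamma^N_{\rm perm}:=\frac{\operatorname{perm}(A)}{(N)_n},\qquad \operatorname{perm}(A):=\sum_{\sigma:[n]\to[N]\text{ injective}}\ \prod_{p=1}^nA_{p\sigma(p)} .$$
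A matrix with no rows has permanent $1$. Costs count real arithmetic operations, elementary functions, memory accesses, uniform random variables, particle simulations and potential evaluations as one operation each.

The construction treats a few heavily used columns exactly and the others by simulation. For $J\subseteq[N]$, consider the maps $\sigma:[n]\to[N]$ that take each value in $J$ at most once. Give each such map the weight $\prod_pA_{p\sigma(p)}$, and let $Z_J$ be the total weight. When $Z_J>0$, let $Q_J$ be the normalized law, and define the *load* of column $j$ by
$$\ell_J(j):=\sum_{p=1}^nQ_J(\sigma(p)=j).$$

Suppose every column in $T:=[N]\setminus J$ has load at most $1/32$. Set
$$k:=|J|,\qquad \pi_p:=Q_J(\sigma(p)\in T),\qquad L:=\{p:\pi_p\ge1/2\},\qquad I:=[n]\setminus L .$$
Since $\sum_p(1-\pi_p)\le k$, we have
$$|I|\le2k,\qquad \sum_{p\in I}\pi_p\le k.\tag{2}$$
For $p\in L$ and $j\in T$, let $P_{pj}:=A_{pj}/\sum_{i\in T}A_{pi}$. The rows of $P$ sum to one. As $Q_J(\sigma(p)=j)=\pi_pP_{pj}$, its column sums satisfy
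$$s_j:=\sum_{p\in L}P_{pj}\le1/16.\tag{3}$$

For $U\subseteq S\subseteq L$ and $W\subseteq T$, let $\phi_S(U,W)$ be the permanent of $P$ restricted to rows $S\setminus U$ and columns $T\setminus W$. We estimate ratios of these permanents with a walk on pairs $(U,W)$. It starts with sign $+1$ and, until it reaches $(\emptyset,\emptyset)$, moves as follows.

- If $W\ne\emptyset$, let $j=\min W$. Move to $(U,W\setminus\{j\})$ with probability $1/2$. For each $q\in S\setminus U$, move to $(U\cup\{q\},W)$ and reverse the sign with probability $2P_{qj}$.
- If $W=\emptyset$, let $p=\min U$. Move to $(U\setminus\{p\},\emptyset)$ with probability $1/2$. For each $j\in T$ and $q\in S\setminus U$, move to $(U\cup\{q\},\{j\})$ with probability $4P_{pj}P_{qj}$.

With the remaining probability, which is at least $1/4$ by (3), the walk is killed. For the walk started at $(U,W)$, let $\xi_S(U,W)$ be its final sign if it reaches $(\emptyset,\emptyset)$, and $0$ if it is killed. Lemma 1 shows that
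$$\phi_S(U,W)=2^{|U|+|W|}\,\phi_S(\emptyset,\emptyset)\,\mathbb E[\xi_S(U,W)].\tag{4}$$

To account for $I$ and $J$, draw $\sigma\sim Q_J$, put $U:=L\cap\sigma^{-1}(J)$ and $W:=\sigma(I)\cap T$, and define
$$\xi^*:=\mathbb I(\sigma\text{ is injective on }I)\,2^{|U|+|W|-3k}\,\xi_L(U,W),\qquad m:=\mathbb E[\xi^*].$$
By (2), $|\xi^*|\le1$. Lemma 3 shows that
$$\operatorname{perm}(A)=Z_J\operatorname{perm}(P)\,8^km,\qquad m\ge16^{-k}.\tag{5}$$

The lower bound lets us remove the sign of $\xi^*$. Given $b\in(0,1)$ and independent Bernoulli$(t)$ variables with $2t\le1-b$, the algorithm of Huber (2016, Theorem 1) produces a Bernoulli$(2t)$ variable. It uses at most $19/b$ inputs on average, with constant work per input. A coin that shows $1$ with conditional probability $(1-\xi^*)/2$ has $t=(1-m)/2$. Complementing Huber's output therefore gives a Bernoulli$(m)$ variable from at most $19\cdot16^k$ copies of $\xi^*$ on average.

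**Algorithm 1.** Computing $\gamma^N_{\rm walk}$ with tolerance $\eta\in(0,1]$.

1. Start from $J=\emptyset$. While $Z_J>0$ and some $j\notin J$ has $\ell_J(j)>1/32$, add the first such $j$ to $J$. Let $k$ be the final size of $J$. If $Z_J=0$, return $0$.
2. For each $p\in L$, let $\hat r_p$ be the average of $\lceil n/\eta\rceil$ independent copies of
$$R_p:=1-4s_j\,\mathbb I(q<p)\,\xi_{L\cap[p-1]}(\{q\},\{j\}).$$
Here $j$ is drawn with probabilities $P_{pj}$, and then $q$ with probabilities $P_{qj}/s_j$. The walk is run only if $q<p$.
3. If $k=0$, set $\hat m=1$. Otherwise let $\hat m$ be the average of $\lceil2\cdot16^k/\eta\rceil$ independent Bernoulli$(m)$ variables.
4. Return $\gamma^N_{\rm walk}:=Z_J\,8^k\,\hat m\prod_{p\in L}\hat r_p\,/\,(N)_n$.

The algorithm uses only the matrix $A$. It needs no knowledge of $\mu(G_p)$, $V$ or $F$.

**Theorem 1.** *For every non-negative matrix $A$:*

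1. *$\gamma^N_{\rm walk}\ge0$ and $\mathbb E[\gamma^N_{\rm walk}\mid A]=\gamma^N_{\rm perm}$.*
2. *$\mathbb E[(\gamma^N_{\rm walk})^2\mid A]\le(1+\eta)(\gamma^N_{\rm perm})^2$.*
3. *The expected cost given $A$ is $\mathcal O\big(512^k(nN+n^2/\eta)\big)$, with a universal implied constant.*

## 3 Optimal scaling of the number of particles

A lower bound must exclude estimators that already know $\gamma$. Call a possibly randomized function of $\zeta$ *generally unbiased* if its mean is $\prod_p\mu'(G_p)$ whenever the particles are drawn from a law $\mu'$ with bounded density relative to $\mu$. This covers every procedure that is unbiased whatever the sampling law, including $\gamma^N_{\rm recycle}$ and $\gamma^N_{\rm walk}$. The first proposition is a version of classical results of Halmos (1946).

**Proposition 1.** *Let all $c_p$ be finite and let $\hat\gamma$ be generally unbiased. If no $G_p$ is $\mu$-almost surely constant, then $N\ge n$. Whenever $N\ge n$, we have $\operatorname{var}(\hat\gamma)\ge\operatorname{var}(\gamma^N_{\rm perm})$.*

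The next proposition bounds this minimal variance from both sides. A general lower bound was requested by Lee et al. (2017, Section 6).

**Proposition 2.** *Let all $c_p$ be finite and $N\ge n$. Then*
$$\operatorname{var}(\gamma^N_{\rm perm}/\gamma)\ge\frac VN+\frac{(F-V)^2}{2N^2}.$$
*If also $N\ge40(V+F)$, then*
$$\operatorname{var}(\gamma^N_{\rm perm}/\gamma)\le\frac VN+\frac{800(V+F)^2}{N^2}.$$

The same two quantities control the number of columns that Algorithm 1 treats exactly.

**Proposition 3.** *There is a universal constant $K_0$ such that, if all $c_p$ are finite and $N\ge K_0n$,*
$$\mathbb E[512^k]\le K_0\exp\{K_0(V/N+F^2/N^2)\}.$$

Combining these statements gives our main result.

**Theorem 2.** *There is a universal constant $K\ge40$ with the following properties. Let $G_1,\dots,G_n$ be any potentials with all $c_p$ finite, and let $N\ge n$ and $\eta,\varepsilon\in(0,1]$.*

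1. *The estimator $\gamma^N_{\rm walk}$ is non-negative and generally unbiased. For every generally unbiased $\hat\gamma$ based on $N$ particles,*
$$\mathbb E[(\gamma^N_{\rm walk})^2]\le(1+\eta)\,\mathbb E[\hat\gamma^2].$$
2. *If $N\ge40N_\varepsilon$ and $\eta=\varepsilon^2/4$, then $\operatorname{var}(\gamma^N_{\rm walk}/\gamma)\le\varepsilon^2$.*
3. *If no potential is almost surely constant, every generally unbiased estimator with relative variance at most $\varepsilon^2$ uses at least $N_\varepsilon/5$ particles.*
4. *If $N\ge Kn$, the expected cost of $\gamma^N_{\rm walk}$ is at most*
$$K\exp\{K(V/N+F^2/N^2)\}\,(nN+n^2/\eta).$$
*In particular, it is $\mathcal O(nN+n^2/\eta)$ whenever $N\ge KN_1$.*

Thus, for non-constant potentials, suppose some generally unbiased estimator achieves relative variance $1$ with $N$ particles, at any computational cost. Then Algorithm 1 achieves it with $\mathcal O(N)$ particles and $\mathcal O(nN)$ expected operations.

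## 4 Latent variable models

We first compare with (1) in its own setting. Suppose the observations are independent with density $\nu$, and $C<\infty$. Let $\lambda_1,\lambda_2,\dots$ be the singular values of the operator from $L^2(\nu)$ to $L^2(\mu)$ with kernel $g(x,y)/\nu(y)-1$. They lie in $[0,1]$ and satisfy $\sum_i\lambda_i^2=C$. After summation by parts, Theorem 1 of Jiao et al. (2025), which extends Bai & Hsing (2005), states that
$$\mathsf E\,\mathbb E[(\gamma^N_{\rm perm}/\gamma)^2]=\sum_{r=0}^n\frac{(n)_r}{(N)_r}\,b_r,\qquad\text{where }\ \sum_{r\ge0}b_rz^r=\prod_i(1-z\lambda_i^2)^{-1}.\tag{6}$$

**Corollary 1.** *In this setting, for $N>n$,*
$$\mathsf E\,\mathbb E[(\gamma^N_{\rm walk}/\gamma)^2]\le(1+\eta)\prod_i(1-\lambda_i^2n/N)^{-1}.$$
*If $n\to\infty$ with $N\ge40n$, then $k=0$ with probability tending to one.*

**Remark 1.** Let $n/N\to\rho\in(0,1)$. Then (1) tends to $\prod_i(1-\rho)^{-\lambda_i^2}$. Since $(1-\rho)^t<1-\rho t$ for $0<t<1$, the limit in Corollary 1 is strictly smaller for small $\eta$, unless every $\lambda_i$ is $0$ or $1$. For this averaged criterion, one could also approach (6) by averaging recycled estimators that share their particles. Example 2 below shows that such averaging does not yield Theorem 2.

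Now let the observations be independent with an arbitrary common law $\nu_0$, under which $0<\nu(Y_1)<\infty$ almost surely. With $\mathsf E_0$ denoting expectation under this law, put
$$C_0:=\mathsf E_0[c_1],\qquad \bar h(x):=\mathsf E_0[h_1(x)],\qquad \Delta:=\mu(\bar h^2).$$
The number $\Delta$ is the $\chi^2$ divergence from $\mu$ of the average posterior law of the latent variable.

**Theorem 3.** *Assume $C_0<\infty$, let $\delta\in(0,1)$, and set $B:=2+4C_0/\delta$. For every $n$, with probability at least $1-\delta$ over the data,*
$$B^{-1}(n+n^2\Delta)\le N_1\le B\,(n+n^2\Delta).$$
*Moreover, $\Delta\le\chi^2(\nu_0\,\|\,\nu)$.*

**Remark 2.** Consider a parametric family with $\chi^2(\nu_{\theta_0}\|\nu_\theta)=\mathcal O(|\theta-\theta_0|^2)$ and $C_0$ locally bounded. Then $\mathcal O(n)$ particles suffice at any given $\theta$ within $\mathcal O(n^{-1/2})$ of the true value $\theta_0$. For a fixed model with $\Delta>0$, every generally unbiased estimator needs order $n^2$ particles.

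## 5 Examples

**Example 2 (a gain of order $n$ over recycling).** Let $n\ge2$, and let a particle consist of independent Bernoulli variables $B_0,\dots,B_n$, with means $n^{-5},1/2,\dots,1/2$. Put
$$R:=1+n^2(B_0-n^{-5}),\qquad G_p:=2B_pR .$$
With $c:=\operatorname{var}(R)\le1/n$, we have $\Sigma_{pp}=1+2c$ and $\Sigma_{pq}=c$ for $p\ne q$. Hence $V\le2n+1$ and $F\le\operatorname{tr}\Sigma\le n+2$. Algorithm 1 therefore needs $\mathcal O(n)$ particles and $\mathcal O(n^2)$ expected operations.

Theorem 2 of Lee et al. (2017) gives
$$\mathbb E[(\gamma^N_{\rm recycle}/\gamma)^2]=\mathbb E\prod_p\bar G_p(\zeta_p)\bar G_p(\zeta_{S_p}),$$
with the $S_p$ independent and uniform on $\{p,\dots,N\}$. The event $S_1=\dots=S_n=n$ contributes at least
$$N^{-n}\,\mathbb E[R^{n+1}]\ge n^{-3}(n^2/N)^n .$$
This is exponentially large when $N\le n^2/2$, for every ordering of the potentials. Averaging $q$ runs divides the lower bound by at most $q$. The estimator that gives each potential its own $N/n$ particles also needs order $n^2$ particles, since its relative second moment is at least $(1+n/N)^n$.

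**Example 3 (the term $F$ is needed).** Let the $G_p$ be the indicators of a partition into $n\ge2$ sets of equal probability. Then $V=0$ and $F=n\sqrt{n-1}$. The optimal number of particles has order $n^{3/2}$, whereas $\sum_pc_p$ has order $n^2$.

**Example 4 (infinite $C$).** Take $\mu$ uniform on $(0,1)$ and $g(x,\cdot)$ uniform on $(0,x)$, with data generated by the model. Here $C=\infty$ (Lee et al. 2017, Remark 6), so (1) is infinite for every $N$.

We have $\nu(y)=\log(1/y)$, so all observations exceed $n^{-2}$ with probability tending to one. Conditional on this event, they are independent with a law $\nu_0$ satisfying
$$\chi^2(\nu_0\|\nu)=\mathcal O(n^{-2}\log n),\qquad C_0=\mathcal O\Big(\int_{n^{-2}}^1\frac{1/y-1}{\log(1/y)}\,\mathrm dy\Big)=\mathcal O(\log\log n).$$
By Theorem 3, $N_1=\mathcal O(n\log\log n)$ in probability.

## 6 Discussion

When $N=n$ and $V=0$, the relative variance of $\gamma^N_{\rm perm}$ is the $\chi^2$ divergence between a permutation mixture and its independent counterpart. That quantity is studied by Han & Niles-Weed (2024, 2026) and Liang & Han (2025), and we claim no novelty for this case of Proposition 2. Like Han and Niles-Weed, we start from an orthogonal expansion. The recursion in Appendix B handles arbitrary $V$, as likelihood estimation requires.

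The permanent of any non-negative matrix can be approximated in randomized polynomial time (Jerrum et al. 2004), now in nearly cubic time for square matrices (Chen et al. 2026). Those guarantees concern relative error with high probability. Here we need exact unbiasedness, and we obtain an expected cost linear in the size of the matrix. Mann (2026) uses unbiased local estimates of a logarithm to approximate permanents of a different class, the permutationally dominant matrices.

Several ingredients are borrowed. Multiplying local estimates of ratios is standard in approximate counting; see Anand et al. (2023). Our walk applies the von Neumann–Ulam method (Forsythe & Leibler 1950) to deletion identities of the kind used for polymer systems by Gruber & Kunz (1971). Lemma 2 follows the capacity method of Gurvits (2008); see also Anari & Oveis Gharan (2017). Lemma 4 uses negative dependence in the sense of Borcea et al. (2009).

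The cost bound has limitations. Our value of $K$ is very large, although Corollary 1 shows that $N\ge40n$ typically gives $k=0$ for large, correctly specified data sets. If $N$ is too small, Algorithm 1 may take exponential time. One can then switch to the recycled estimator once $|J|$ passes a fixed limit. This preserves unbiasedness, because both estimators have conditional mean $\gamma^N_{\rm perm}$, but it gives up the variance guarantee. Finally, the lower bounds concern a fixed number of independent draws from $\mu$. They do not apply to methods that sample from other distributions.

## Appendices

## A Proof of Theorem 1

Throughout this appendix $A$ is fixed.

**Lemma 1.** *Identity (4) holds, and $\phi_S(\emptyset,\emptyset)>0$.*

*Proof.* Let $j\in W$. Classifying injections by the row, if any, that uses column $j$ gives
$$\phi_S(U,W)=\phi_S(U,W\setminus\{j\})-\sum_{q\in S\setminus U}P_{qj}\,\phi_S(U\cup\{q\},W).\tag{7}$$
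For $p\in U$, expansion along row $p$ gives $\phi_S(U\setminus\{p\},\emptyset)=\sum_jP_{pj}\phi_S(U,\{j\})$. Substituting (7) and using $\sum_jP_{pj}=1$,
$$\phi_S(U,\emptyset)=\phi_S(U\setminus\{p\},\emptyset)+\sum_{j\in T}\sum_{q\in S\setminus U}P_{pj}P_{qj}\,\phi_S(U\cup\{q\},\{j\}).\tag{8}$$
Consider the current sign multiplied by $2^{-|U|-|W|}\phi_S(U,W)$, set to zero after killing. By (7) and (8), this is a bounded martingale. The walk stops almost surely, which proves (4). Taking $(U,W)=(S,\emptyset)$ makes the left side of (4) equal to $1$, so $\phi_S(\emptyset,\emptyset)>0$. ∎

A real polynomial is *stable* if it does not vanish when all its variables lie in the open upper half-plane. Non-zero affine forms with non-negative coefficients are stable, and stable univariate polynomials have only real roots. Products, differentiation, identification of variables and substitution of real values preserve stability, unless they give the zero polynomial (Wagner 2011, Section 2).

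We need two further standard facts. Factorizing a stable $f$ in $z_i$ shows that $\operatorname{Im}(\partial_if/f)\le0$ when all variables lie in the upper half-plane.

- For a new variable $y$, the polynomial $f+y\partial_if=yf\,(1/y+\partial_if/f)$ is therefore stable. Setting $z_i=0$ and renaming $y$ shows that *truncation* in $z_i$, meaning deletion of all terms of degree at least two in $z_i$, gives a stable polynomial or zero.
- Near a real point where $f\ne0$, the map $z_j\mapsto\partial_if/f$ is real on the real axis and has non-positive imaginary part above it. Its derivative at that point is thus non-positive. By continuity, at every real point,
$$f\,\partial_i\partial_jf\le\partial_if\,\partial_jf.\tag{9}$$

**Lemma 2.** *Let $f(z_1,w_1,\dots,z_d,w_d)$ be stable, with non-negative coefficients and degree at most one in each $w_j$. Suppose that $f\ge c\prod_jz_j^{\alpha_j}w_j^{\beta_j}$ at all positive arguments, where $c>0$, $\alpha_j,\beta_j\ge0$ and $\alpha_j+\beta_j\le1/2$. Then the coefficients of the monomials of total degree at most one in every pair $(z_j,w_j)$ sum to at least $c\,2^{-\sum_j\alpha_j}$.*

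*Proof.* First let $d=1$, and write $f_{rs}$ for the coefficient of $z^rw^s$. Since $f(t,t)\ge c\sqrt t$ for $t\le1$, we have $f_{00}>0$. Put $a=f_{10}/f_{00}$ and $b=f_{01}/f_{00}$. By (9), $f_{11}\le af_{01}$, so $\partial_zf(0,w)\le af(0,w)$ for $w\ge0$. All roots of $f(\cdot,w)$ are negative. Hence, for $z,w>0$,
$$c\,z^\alpha w^\beta\le f(z,w)\le f(0,w)\,e^{az}=f_{00}(1+bw)\,e^{az}.$$
Choose $w=1/(1+a)$ and $z=w/2$. Since $a/(1+a)\le\log(1+a)$, we have $e^{az}\le(1+a)^{1/2}$. Therefore
$$c\,2^{-\alpha}\le f_{00}(1+a+b)(1+a)^{\alpha+\beta-1/2}\le f_{00}+f_{10}+f_{01}.$$

For general $d$, apply this to the last pair, with the other variables fixed at positive values. The polynomial $f_{00}+f_{10}+f_{01}$ in the other variables is obtained by identifying $z_d$ with $w_d$, truncating, and substituting $1$. It is therefore stable, and it satisfies the hypotheses with $c2^{-\alpha_d}$ in place of $c$. Induction completes the proof. ∎

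**Lemma 3.** *Both statements in (5) hold.*

*Proof.* Let $\sigma\sim Q_J$. Given $U$ and the values of $\sigma$ on $I\cup U$, the rows in $L\setminus U$ choose columns independently according to $P$. Thus
$$\frac{\operatorname{perm}(A)}{Z_J}=\mathbb E\big[\mathbb I(\sigma\text{ injective on }I)\,\phi_L(U,W)\big]=\operatorname{perm}(P)\,8^km,$$
where the second equality uses (4).

Independently of $\sigma$, draw an injection $\tau:L\to T$ with probability proportional to $\prod_pP_{p\tau(p)}$. For $j\in T$, let $a_j:=|I\cap\sigma^{-1}(j)|$ and $b_j:=|\tau^{-1}(j)|$. The number $\phi_L(U,W)$ is the probability that independent choices by the rows of $L\setminus U$ are distinct and avoid $W$. It is therefore at least $\phi_L(\emptyset,W)$. Since $\phi_L(\emptyset,W)/\operatorname{perm}(P)$ is the probability that $\tau$ avoids $W$,
$$8^km\ge\mathbb P(a_j+b_j\le1\text{ for all }j\in T).\tag{10}$$

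The polynomial $\mathbb E\prod_{j\in T}z_j^{a_j}$ is stable. Indeed, up to a constant it is obtained from
$$\prod_{p\in I}\Big(\sum_{j\in[N]}A_{pj}z_j\Big)\prod_{p\in L}\Big(\sum_{j\in J}A_{pj}z_j+\sum_{j\in T}A_{pj}\Big)$$
by truncating in each $z_j$ with $j\in J$, and setting those variables to $1$. Similarly, $\mathbb E\prod_jw_j^{b_j}$ is proportional to the truncation of $\prod_{p\in L}\sum_jP_{pj}w_j$ in all variables. The product $f$ of the two polynomials is stable.

By Jensen's inequality, $f\ge\prod_jz_j^{\alpha_j}w_j^{\beta_j}$ with $\alpha_j=\mathbb E[a_j]$ and $\beta_j=\mathbb E[b_j]$. Here $\alpha_j\le\ell_J(j)\le1/32$, and $\sum_j\alpha_j\le k$ by (2). By (3) and (4),
$$\beta_j=\sum_{p\in L}P_{pj}\frac{\phi_L(\{p\},\{j\})}{\phi_L(\emptyset,\emptyset)}\le4s_j\le\frac14 .$$
Lemma 2 bounds the right side of (10) below by $2^{-k}$. ∎

*Proof of Theorem 1.* If $Z_J=0$ then $\operatorname{perm}(A)=0$, and the output is exact. Otherwise let $p\in L$ and $S=L\cap[p-1]$. Expansion along row $p$, followed by (7) and (4), gives
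$$r_p:=\frac{\phi_{S\cup\{p\}}(\emptyset,\emptyset)}{\phi_S(\emptyset,\emptyset)}=1-4\sum_{j\in T}\sum_{q\in S}P_{pj}P_{qj}\,\mathbb E[\xi_S(\{q\},\{j\})]=\mathbb E[R_p].$$
The product of the $r_p$ is $\operatorname{perm}(P)$, and $R_p\in[3/4,5/4]$ by (3). Also $m=1$ when $k=0$. Part 1 follows from independence and (5).

We have $\operatorname{var}(R_p)/r_p^2\le1/9$ and, by (5), $\operatorname{var}(\hat m)/m^2\le\eta/2$. The relative second moment of the output is thus at most $e^{\eta/9}(1+\eta/2)\le1+\eta$. This is part 2.

For part 3, fix any $J$ visited in Step 1 and put $t_p:=\sum_{j\notin J}A_{pj}$. For $B\subseteq J$, start from $u_0(B)=\mathbb I(B=\emptyset)$ and $v_n(B)=1$, and compute
$$u_p(B)=t_pu_{p-1}(B)+\sum_{j\in B}A_{pj}u_{p-1}(B\setminus\{j\}),$$
$$v_{p-1}(B)=t_pv_p(B)+\sum_{j\in J\setminus B}A_{pj}v_p(B\cup\{j\}).$$
Here $u_p(B)$ is the weight of assignments of the first $p$ rows that use exactly the columns $B$ of $J$. Likewise, $v_p(B)$ is the weight of assignments of the later rows that avoid $B$. Hence $Z_J=v_0(\emptyset)$ and
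$$Q_J(\sigma(p)=j)=\frac{A_{pj}}{Z_J}\sum_Bu_{p-1}(B)v_p(B),\qquad j\notin J .$$
Each of the $k+1$ rounds of Step 1 therefore costs $\mathcal O(nN+n(k+1)2^k)$.

In $\mathcal O(nN)$ operations, build alias tables (Vose 1991) for the non-zero rows of $A$ restricted to $T$ and the non-zero columns of $P$. They allow draws in constant time. A move of the walk needs at most two such draws, with killing if the proposed $q$ is not in $S\setminus U$. The number of moves has a geometric tail. Storing $U$ and $W$ as lists, a walk thus has expected cost $\mathcal O(1+|U|+|W|)$. Step 2 costs $\mathcal O(n^2/\eta)$ on average.

The values $v_p(B)$ allow $\sigma\sim Q_J$ to be drawn row by row in $\mathcal O(n(k+1))$ operations. By Wald's identity, Step 3 has expected cost $\mathcal O(256^kn(k+1)/\eta)$. Adding these costs proves part 3. ∎

## B Proofs of Propositions 1 and 2

For $S\subseteq[n]$, define $e_0^S:=1$ and
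$$e_r^S(x_1,\dots,x_r):=\sum_{\substack{p_1,\dots,p_r\in S\\ \text{distinct}}}\ \prod_{i=1}^rh_{p_i}(x_i),\qquad e_r:=e_r^{[n]}.$$
Norms are taken in $L^2$ of the appropriate power of $\mu$. Put $H:=\sum_ph_p$, so that $\|H\|^2=V$. Expanding $\prod_p(1+h_p)$ gives the Hoeffding decomposition
$$\frac{\gamma^N_{\rm perm}}{\gamma}=\sum_{r=0}^n\frac1{(N)_r}\sum_{j_1<\dots<j_r}e_r(\zeta_{j_1},\dots,\zeta_{j_r}).\tag{11}$$
The $h_p$ are centred, so the summands are orthogonal and
$$\operatorname{var}(\gamma^N_{\rm perm}/\gamma)=\sum_{r=1}^n\frac{\|e_r\|^2}{r!\,(N)_r}.\tag{12}$$

*Proof of Proposition 1.* Let $f$ be bounded with $\mu(f)=0$. Unbiasedness under $(1+tf)\mu$ gives, for small $t$,
$$\mathbb E\Big[\hat\gamma\prod_{j=1}^N\{1+tf(\zeta_j)\}\Big]=\prod_{p=1}^n\{\mu(G_p)+t\mu(fG_p)\}.$$
Both sides are polynomials in $t$. If no potential is constant, each condition $\mu(fG_p)=0$ defines a proper subspace of such $f$. Choosing $f$ outside their union and comparing degrees gives $N\ge n$.

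Now let $N\ge n$. We may assume that $\hat\gamma$ has finite variance. The same identity holds for $\gamma^N_{\rm perm}$. Comparing coefficients, $\hat\gamma-\gamma^N_{\rm perm}$ is orthogonal to $\sum_{j_1<\dots<j_r}\prod_if(\zeta_{j_i})$ for every $r\ge0$. By polarization and approximation in $L^2$, it is orthogonal to each inner sum in (11), and hence to $\gamma^N_{\rm perm}$. The variance inequality follows. ∎

*Proof of Proposition 2.* We have $e_1=H$ and $e_2=H\otimes H-\sum_ph_p\otimes h_p$. The last two terms have norms $V$ and $F$, so $\|e_2\|\ge|F-V|$. The first two terms of (12) give the lower bound. This includes $n=1$, where $F=V$.

For the upper bound, fix $r\ge2$ and put $D:=V+F$. Let $\beta:=\frac{1+\sqrt5}{2}\sqrt{rD}$, so that $\beta^2=\beta\sqrt{rD}+rD$. We show by induction on $l$ that
$$\|e_l^S\|\le\beta^l\qquad\text{whenever }l+|S^c|\le r.\tag{13}$$
The case $l=0$ is trivial. For $l=1$, the Cauchy–Schwarz inequality gives $\|\sum_{p\notin S}h_p\|^2\le|S^c|F$, and then
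$$\|e_1^S\|\le\sqrt V+\sqrt{|S^c|F}\le\sqrt{(1+|S^c|)D}\le\sqrt{rD}.$$
For $l\ge2$, subtracting the terms with a repeated index gives
$$e_l^S(x_1,\dots,x_l)=e_1^S(x_l)\,e_{l-1}^S(x_1,\dots,x_{l-1})-\sum_{i<l}\sum_{p\in S}h_p(x_l)h_p(x_i)\,e_{l-2}^{S\setminus\{p\}}\big((x_a)_{a\ne i,l}\big).$$
For each $i$, the inner sum has squared norm
$$\sum_{p,q\in S}\Sigma_{pq}^2\,\big\langle e_{l-2}^{S\setminus\{p\}},e_{l-2}^{S\setminus\{q\}}\big\rangle\le F^2\beta^{2l-4}.$$
Therefore $\|e_l^S\|\le\sqrt{rD}\,\beta^{l-1}+rD\,\beta^{l-2}=\beta^l$, which proves (13).

Finally, $r!\ge(r/e)^r$ and $(N)_r\ge(N!)^{r/N}\ge(N/e)^r$. Since $e^2(1+\sqrt5)^2/4<20$, the $r$th term of (12) is at most $(20D/N)^r$. When $N\ge40D$, these bounds sum over $r\ge2$ to at most $800D^2/N^2$. ∎

## C Proofs of Proposition 3 and Theorem 2

We first show that a column keeps a substantial load after it joins $J$.

**Lemma 4.** *If Step 1 visits $J$ and $Z_J>0$, then $\ell_J(i)\ge1/33$ for all $i\in J$.*

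*Proof.* Suppose $j$ is added to $J$ and $Z_{J\cup\{j\}}>0$. Write $n_i:=|\sigma^{-1}(i)|$, so that $Q_{J\cup\{j\}}=Q_J(\,\cdot\mid n_j\le1)$. Under $Q_J$, the generating polynomial of $(n_i)$ is proportional to a truncation of $\prod_p\sum_iA_{pi}z_i$. It is therefore stable.

In particular, the generating polynomial of $n_j$ has real roots. So $n_j$ is distributed as a sum of independent Bernoulli variables, whose means $\theta_a$ sum to $\ell_J(j)>1/32$. If some $\theta_a=1$, the new load of $j$ is $1$. Otherwise it is $t/(1+t)$, where $t=\sum_a\theta_a/(1-\theta_a)>1/32$. In both cases it is at least $1/33$.

Now let $i\in J$, and put $w_r:=Q_J(n_j=r)$ and $v_r:=Q_J(n_i=1,\,n_j=r)$. Applying (9) to $\partial_z^r\,\mathbb E[y^{n_i}z^{n_j}]$ at $(y,z)=(1,0)$ gives $w_rv_{r+1}\le v_rw_{r+1}$. The support of $n_j$ is an interval, so $Q_J(n_i=1\mid n_j=r)$ is non-increasing on it. Conditioning on $n_j\le1$ thus cannot decrease the load of $i$. The lemma follows by induction. ∎

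Set $\lambda:=1056\log512$ and $\kappa:=1/(32\lambda)$. Put $a_{pj}:=\bar G_p(\zeta_j)/N$. Call column $j$ *heavy* if $\sum_pa_{pj}>\kappa$, and let $M$ be the number of heavy columns. Define
$$\tilde a_{pj}:=a_{pj}\,\mathbb I(j\text{ is not heavy}),\qquad y_p:=\sum_j\tilde a_{pj},\qquad \Phi:=\Big\{\sum_p(1/2-y_p)_+^2\Big\}^{1/2}.$$

**Lemma 5.** *For every realization of the particles, $k\le1+66M+1056\,\Phi^2$.*

*Proof.* If $Z_\emptyset=0$ then $k=0$. Otherwise let $J$ be the last visited set with $Z_J>0$, so that $k\le|J|+1$. Rescaling rows does not change $Q_J$, so we may work with $(a_{pj})$.

Call row $p$ *weak* if $\sum_{j\notin J}a_{pj}<1/8$. A weak row satisfies $y_p\le1/4$ or $\sum_{j\in J}\tilde a_{pj}\ge1/8$. Hence there are at most $16\Phi^2+8\kappa|J|$ weak rows.

Given the choices of the other rows, every column outside $J$ is available to row $p$. If $p$ is not weak, it follows that $Q_J(\sigma(p)=j)\le8a_{pj}$.

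We now bound the total load on $J$. Each heavy column in $J$ carries at most $1$, and each weak row contributes at most $1$. The remaining contributions total at most $8\kappa|J|$. By Lemma 4,
$$|J|/33\le M+16\Phi^2+16\kappa|J|.$$
Since $16\kappa\le1/66$, the claim follows. ∎

We use two concentration inequalities. For independent non-negative variables $X_j$ and $t>0$, Maurer (2003) gives
$$\mathbb P\Big(\sum_j(X_j-\mathbb E X_j)\le-t\Big)\le\exp\Big(-\frac{t^2}{2\sum_j\mathbb E[X_j^2]}\Big).\tag{14}$$
Next, let $\Psi$ be a function of independent variables $\zeta_j$, and let $\Psi^{(j)}$ be its value when $\zeta_j$ is replaced by an independent copy. If $\sum_j\mathbb E[(\Psi-\Psi^{(j)})_+^2\mid\zeta]\le v$ almost surely, Boucheron et al. (2003, Corollary 3) give
$$\mathbb P(\Psi>\mathbb E\Psi+t)\le e^{-t^2/(4v)}.\tag{15}$$

*Proof of Proposition 3.* Assume $N\ge2n/\kappa$. On the set $\mathcal H:=\{\sum_p\bar G_p>\kappa N\}$ we have $H>\kappa N/2\ge n$. Hence $\sum_p\bar G_p\le2H\le4H^2/(\kappa N)$ on $\mathcal H$, and integration gives
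$$\kappa N\mu(\mathcal H)\le\sum_p(1-\mathbb E y_p)\le\frac{4V}{\kappa N}.\tag{16}$$
The variable $M$ is binomial with mean $N\mu(\mathcal H)$, so
$$\mathbb E[e^{2\lambda M}]\le\exp\{4e^{2\lambda}V/(\kappa^2N)\}.\tag{17}$$

By (16), at most $16V/(\kappa N)$ rows have $\mathbb Ey_p<3/4$. For every other row, (14) and $e^{-x}\le x^{-2}$ give
$$\mathbb P(y_p\le1/2)\le e^{-N/\{32(1+c_p)\}}\le1024(1+c_p)^2/N^2 .$$
Using $(1/2-y_p)_+^2\le1/4$ and $\sum_pc_p^2\le F^2$, we obtain
$$\mathbb E[\Phi^2]\le\frac{4V}{\kappa N}+\frac{512(n+F^2)}{N^2}.\tag{18}$$

To apply (15), write $\Phi=\max_u\sum_pu_p(1/2-y_p)$, where $u$ ranges over non-negative vectors with $\sum_pu_p^2\le1$. Fix a maximizer $u$, and let $\tilde a'_{pj}$ denote the entries of a resampled column $j$. Then
$$(\Phi-\Phi^{(j)})_+^2\le\Big(\sum_pu_p\tilde a'_{pj}\Big)^2\le\kappa\sum_pu_p^2\,\tilde a'_{pj}.$$
The right side has conditional mean at most $\kappa/N$. Thus (15) holds with $v=\kappa$, and $(\Phi-\mathbb E\Phi)_+^2$ is stochastically dominated by an exponential variable with mean $4\kappa$. Since $\Phi^2\le2\mathbb E[\Phi^2]+2(\Phi-\mathbb E\Phi)_+^2$ and $16\lambda\kappa=1/2$,
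$$\mathbb E[e^{2\lambda\Phi^2}]\le2\exp\{4\lambda\,\mathbb E[\Phi^2]\}.\tag{19}$$
Lemma 5 gives $512^k\le512\,e^{\lambda M}e^{\lambda\Phi^2}$. The Cauchy–Schwarz inequality, (17)–(19) and $n/N^2\le1$ complete the proof. ∎

*Proof of Theorem 2.* Part 1 follows from Theorem 1 and Proposition 1. Part 4 follows from Theorem 1 and Proposition 3.

For part 2, $N\ge40N_\varepsilon$ implies $V/N\le\varepsilon^2/40$ and $(V+F)/N\le\varepsilon/40$. By Theorem 1 and Proposition 2, the relative variance is at most
$$(1+\varepsilon^2/4)(1+21\varepsilon^2/40)-1\le\varepsilon^2 .$$

For part 3, suppose the estimator uses $N$ particles. Propositions 1 and 2 give $n\le N$, $V\le\varepsilon^2N$ and $F\le V+\sqrt2\,\varepsilon N$. Hence $N_\varepsilon\le(3+\sqrt2)N<5N$. ∎

## D Proofs of Corollary 1 and Theorem 3

*Proof of Corollary 1.* The inequality follows from Theorem 1, (6) and $(n)_r/(N)_r\le(n/N)^r$.

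Let $N\ge40n$. Suppose that $\sum_j\bar G_p(\zeta_j)\ge0.9N$ for all $p$, and that $H(\zeta_j)\le N/400$ for all $j$. Then every initial load is at most $(n+N/400)/(0.9N)<1/32$, so $k=0$.

By (14), the first condition fails with probability at most $\mathsf E[n\,e^{-n/\{5(1+c_1)\}}]$. The integrand tends to zero and is at most $5(1+c_1)$, so this probability tends to zero.

By a union bound and Markov's inequality, the second condition fails with probability at most
$$4000\int\mathsf E\Big[\frac{H(x)^2}{n}\,\mathbb I\{H(x)>n/10\}\Big]\mu(\mathrm dx).$$
For almost every $x$, $H(x)$ is a sum of $n$ independent, identically distributed, centred variables with finite variance. The sequence $H(x)^2/n$ is therefore uniformly integrable, and the integrand tends to zero. It is bounded by $\mathsf E[h_1(x)^2]$, whose integral is $C$. Dominated convergence finishes the proof. ∎

*Proof of Theorem 3.* Put $\Gamma:=\|H-n\bar h\|^2+\sum_pc_p$. The $h_p$ are independent, identically distributed elements of $L^2(\mu)$, so $\mathsf E_0[\Gamma]=n(2C_0-\Delta)$. By Markov's inequality, $\Gamma\le2nC_0/\delta$ with probability at least $1-\delta$.

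Since $\Sigma$ is positive semidefinite, $F\le\sum_pc_p$. The triangle inequality then gives
$$V+F\le2n^2\Delta+2\Gamma,\qquad n^2\Delta\le2V+2\Gamma .$$
These imply the two bounds on $N_1=n+V+F$.

For the last claim, we may assume that $\nu_0$ has a density $w$ relative to $\nu$. Then $\bar h(x)=\int g(x,y)\{w(y)-1\}\,\mathrm dy$ for almost every $x$. Jensen's inequality gives $\Delta\le\int\{w(y)-1\}^2\nu(y)\,\mathrm dy=\chi^2(\nu_0\|\nu)$. ∎

## References

Anand, K., Feng, W., Freifeld, G., Guo, H. & Wang, J. (2023), 'Approximate counting for spin systems in sub-quadratic time', arXiv:2306.14867.

Anari, N. & Oveis Gharan, S. (2017), 'A generalization of permanent inequalities and applications in counting and optimization', arXiv:1702.02937.

Andrieu, C. & Roberts, G. O. (2009), 'The pseudo-marginal approach for efficient Monte Carlo computations', *Ann. Statist.* 37, 697–725.

Bai, Z. & Hsing, T. (2005), 'The broken sample problem', *Probab. Theory Related Fields* 131, 528–552.

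Borcea, J., Brändén, P. & Liggett, T. M. (2009), 'Negative dependence and the geometry of polynomials', *J. Amer. Math. Soc.* 22, 521–567.

Boucheron, S., Lugosi, G. & Massart, P. (2003), 'Concentration inequalities using the entropy method', *Ann. Probab.* 31, 1583–1614.

Chen, X., Guo, H., Vigoda, E. & Yang, X. (2026), 'An $\widetilde O(n^3)$-time FPRAS for the permanent', arXiv:2609.20717.

Forsythe, G. E. & Leibler, R. A. (1950), 'Matrix inversion by a Monte Carlo method', *Math. Tables Aids Comput.* 4, 127–129.

Gruber, C. & Kunz, H. (1971), 'General properties of polymer systems', *Comm. Math. Phys.* 22, 133–161.

Gurvits, L. (2008), 'Van der Waerden/Schrijver–Valiant like conjectures and stable (aka hyperbolic) homogeneous polynomials: one theorem for all', *Electron. J. Combin.* 15, R66.

Halmos, P. R. (1946), 'The theory of unbiased estimation', *Ann. Math. Statist.* 17, 34–43.

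Han, Y. & Niles-Weed, J. (2024), 'Approximate independence of permutation mixtures', arXiv:2408.09341.

Han, Y. & Niles-Weed, J. (2026), 'Elementary symmetric polynomial inequalities for centered vectors and matrices', arXiv:2607.23836.

Huber, M. (2016), 'Nearly optimal Bernoulli factories for linear functions', *Combin. Probab. Comput.* 25, 577–591. arXiv:1308.1562.

Jerrum, M., Sinclair, A. & Vigoda, E. (2004), 'A polynomial-time approximation algorithm for the permanent of a matrix with nonnegative entries', *J. ACM* 51, 671–697.

Jiao, S., Wu, Y. & Xu, J. (2025), 'The broken sample problem revisited: proof of a conjecture by Bai–Hsing and high-dimensional extensions', arXiv:2503.14619.

Kuznetsov, N. Y. (1996), 'Computing the permanent by importance sampling method', *Cybernet. Systems Anal.* 32, 749–755.

Lee, A., Tiberi, S. & Zanella, G. (2017), 'Unbiased approximations of products of expectations', arXiv:1709.01002.

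Liang, Y. & Han, Y. (2025), 'Sharp mean-field analysis of permutation mixtures and permutation-invariant decisions', arXiv:2509.12584.

Mann, R. L. (2026), 'Fast algorithms for permanents of permutationally-dominant matrices', arXiv:2611.33485.

Maurer, A. (2003), 'A bound on the deviation probability for sums of non-negative random variables', *J. Inequal. Pure Appl. Math.* 4, Article 15.

Vose, M. D. (1991), 'A linear algorithm for generating random numbers with a given distribution', *IEEE Trans. Software Eng.* 17, 972–975.

Wagner, D. G. (2011), 'Multivariate stable polynomials: theory and applications', *Bull. Amer. Math. Soc.* 48, 53–84.
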